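# Auditing Differential Privacy of Vector Outputs under Monotone Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box audit of $f$-differential privacy has no worst-case power without assumptions. For scalar outputs, a monotone likelihood ratio (MLR) restores power. This paper asks whether MLR still helps when the mechanism releases a vector in $\mathbb R^d$. We show that the classical multivariate likelihood ratio order suffices, with no smoothness and no bounds on densities, even though the optimal attacks form a class of infinite VC dimension. We then determine the smallest detectable violation for every privacy claim and every $d\ge2$. For pure differential privacy it is of exact order $n^{-1/2}$. For every other claim it is $n^{-1/d}$, improving to $n^{-2/(d+2)}$ when both output distributions are totally positive, each up to logarithmic factors. Our auditors control the type I error for arbitrary distributions, and we also obtain finite-sample confidence bands for the trade-off function.

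## 1 Introduction

Systems that use differential privacy (DP) usually release many numbers at once, such as tables, histograms or model parameters. An auditor with black-box access must judge the privacy of the whole release from repeated runs. The usual practice is to reduce each output to a scalar score. This can expose a violation, but a passed audit says nothing about the information that the score discards.

Shi and Ma (2025) showed that a passed audit can be given a uniform guarantee only under an assumption, and that MLR is such an assumption for real outputs. Under MLR the optimal attacks are half-lines, whose probabilities can be read from order statistics.

For vector outputs this reasoning breaks down. If the likelihood ratio increases in every coordinate, the optimal attacks can be arbitrary upper sets. Monotonicity alone is in fact useless, because it places no restriction on distributions supported on the line $x_1+x_2=0$. However, the standard multivariate form of MLR (Holley, 1974; Karlin and Rinott, 1980) also constrains incomparable points. We ask whether that condition makes privacy auditable, and at what rate.

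**Main contributions.**

- We give an auditor that is valid for all distributions and has uniform power under the multivariate likelihood ratio order. It adapts to total positivity without being told that it holds.
- We prove lower bounds for each individual claim $f$, matching up to logarithmic factors.
- We show that pure DP can be audited at the parametric rate in every fixed dimension, and that for $d\ge3$ no other claim can.
- We construct confidence bands for the trade-off function of the full output vector.

The smallest detectable violation is as follows, where a tilde hides logarithmic factors.

| Assumption | Pure DP | Every other claim |
|---|---|---|
| Likelihood ratio order | $\Theta(n^{-1/2})$ | $\widetilde\Theta(n^{-1/d})$ |
| Likelihood ratio order and total positivity | $\Theta(n^{-1/2})$ | $\widetilde\Theta(n^{-2/(d+2)})$ |

### 1.1 Related work

We use the $f$-DP framework of Dong, Roth and Su (2022) and the auditing formulation of Shi and Ma (2025). The closest later work is Shi, Wang and Ma (2026). They consider all pairs whose Neyman–Pearson regions lie in a given class, and show that testing is possible exactly when that class has finite VC dimension. They also obtain local rates under scalar MLR and treat univariate log-concave pairs by approximation. For upper sets their criterion gives impossibility. Our models are smaller because they restrict where mass can lie, although their Neyman–Pearson regions still have infinite VC dimension.

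Askin et al. (2025), Kutta et al. (2026) and Koskela (2026) give general-purpose, sequential and sample-splitting auditors. Gilbert and McMillan (2018) and Liu and Oh (2019) study sample complexity on finite alphabets. The exponent $1/d$ is familiar from dyadic decision trees (Scott and Nowak, 2006) and isotonic regression (Han et al., 2019), where the design density is assumed bounded. Hütter et al. (2020) estimate bivariate totally positive distributions. We know of no earlier rates for trade-off functions under the multivariate likelihood ratio order.

Several of our tools are borrowed. Relative VC bounds were used for auditing by Shi, Wang and Ma, and charging each piece of a partition separately follows Scott and Nowak. Our structural lemmas build on Lubell's (1966) random chain argument, on coordinatewise monotone coupling as in Karlin and Rinott, and on the box covering theorem of Bárány and Lehel (1987). The lower bound uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999).

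## 2 Background and Problem Formulation

Fix a mechanism $\mathcal A$ and neighboring datasets $D,D'$. Let $P=\mathcal A(D)$ and $Q=\mathcal A(D')$ be the output distributions on $\mathbb R^d$, with $d\ge2$. The auditor sees $n\ge 2$ independent draws from each, with empirical distributions $\hat P$ and $\hat Q$. The symbols $\le$, $\wedge$ and $\vee$ act coordinatewise. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

### 2.1 $f$-Differential Privacy

The trade-off function is
$$T(x)=T(P,Q)(x)=\inf\{\mathbb E_Q[1-\phi]:\mathbb E_P\phi\le x\},$$
where $\phi$ ranges over randomized tests. Trade-off functions are exactly the convex, continuous, nonincreasing functions on $[0,1]$ with $0\le f(x)\le1-x$. We extend them by zero for $x>1$. The mechanism is *point $f$-DP* if $T\ge f$.

**Definition 1 (Pure claim).** A trade-off function is *pure* if
$$f(x)=\max\{0,\ 1-\lambda_1x,\ (1-x)/\lambda_2\}$$
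for some $\lambda_1,\lambda_2\in[1,\infty]$, where a term with an infinite parameter is omitted.

A pure claim says that $Q\le\lambda_1P$ and $P\le\lambda_2Q$. The case $\lambda_1=\lambda_2=e^\epsilon$ is $\epsilon$-DP. Neither $\mu$-Gaussian DP with $\mu>0$ nor $(\epsilon,\delta)$-DP with $0<\delta<1$ is pure.

We measure violations through the relaxed claims $f_\gamma(x)=(f(x+\gamma)-\gamma)_+$. For $w\in[0,1]$, define the Bayes risks
$$B_f(w)=\min_x\{wx+(1-w)f(x)\},\qquad B(w)=B_T(w)=\int\min\{w\,dP,(1-w)\,dQ\}.$$
The epigraph of $f$ is the intersection of the half-planes $wx+(1-w)y\ge B_f(w)$. Hence, for $\gamma\ge0$,
$$T\ge f_\gamma\iff B(w)\ge B_f(w)-\gamma\quad\text{for all }w.\tag{1}$$

### 2.2 Monotone Likelihood Ratios in Several Dimensions

A *grid* is a product of $d$ finite partitions of $\mathbb R$ into intervals. We index its cells by integer vectors and write $p(x),q(x)$ for their probabilities. We write $P\preceq Q$ if, on every grid,
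$$p(x)\,q(y)\le p(x\wedge y)\,q(x\vee y)\qquad\text{for all cells }x,y.\tag{2}$$
This holds whenever Lebesgue densities satisfy the same inequality pointwise, by the four functions theorem (Karlin and Rinott, 1980, Theorem 2.1). The relation $P\preceq P$ is total positivity (MTP$_2$).

**Assumption 1 (Likelihood ratio order).** The one-dimensional marginals of $P$ and $Q$ are continuous, and $P\preceq Q$ after reversing some unknown set of axes.

**Assumption 2 (Total positivity).** Assumption 1 holds, and in the same orientation $P\preceq P$ and $Q\preceq Q$.

Call these classes $\mathcal P_{\rm LR}$ and $\mathcal P_{\rm TP}$. In dimension one, both reduce to MLR. We attach to them the exponents
$$\kappa(\mathcal P_{\rm LR})=\frac1d,\qquad \kappa(\mathcal P_{\rm TP})=\frac2{d+2}.$$

**Remark 1.** If the density of $P$ is log-supermodular and $dQ/dP$ is nondecreasing, then $P\preceq Q$. The class $\mathcal P_{\rm TP}$ contains:

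- any query released with independent log-concave noise;
- the pair $\mathcal N(0,\Sigma),\mathcal N(\mu,\Sigma)$, when $\Sigma^{-1}$ has nonpositive off-diagonal entries and $\Sigma^{-1}\mu\ge0$;
- exponential mechanisms on a box whose two utilities are supermodular and have a monotone difference.

Both classes are preserved by strictly monotone transformations of the coordinates.

### 2.3 Black-Box Auditing

An auditor $\psi$ either accepts or rejects the claim $f$. Its errors are
$$\mathrm{Error}_I(\psi)=\sup_{T(P,Q)\ge f}\mathbb P(\psi\text{ rejects}),\qquad \mathrm{Error}_{II}(\psi,\gamma,\mathcal P)=\sup_{(P,Q)\in\mathcal P,\ T(P,Q)\not\ge f_\gamma}\mathbb P(\psi\text{ accepts}).$$
The first supremum carries no structural assumption.

**Definition 2 (Detection boundary).** For $\alpha\in(0,1/2)$, let $\gamma_n^*(f,\mathcal P)$ be the infimum of those $\gamma$ for which some auditor has both errors at most $\alpha$.

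## 3 A Partition-Based DP Auditing Mechanism

For $A\subseteq\mathbb R^d$, let $k(A)$ be the least number of coordinate half-spaces, counted with repetition, in a formula of unions and intersections that defines $A$. The half-spaces may be open or closed, and their thresholds may be infinite. A box has $k(A)\le2d$.

> **Algorithm 1: Partition auditor**
>
> 1. **Input:** level $\alpha$, claim $f$, and the two samples.
> 2. **Set** $\varepsilon_n=\frac4n\log\frac{1000dn}{\alpha}$ and $P^+(A)=\min\big\{1,\big(\sqrt{\hat P(A)}+\sqrt{k(A)\varepsilon_n}\big)^2\big\}$. Define $Q^+$ in the same way.
> 3. **Compute** $\hat B(w)=\inf\sum_j\min\{wP^+(A_j),(1-w)Q^+(A_j)\}$, over finite partitions $\{A_j\}$ of $\mathbb R^d$ with all $k(A_j)<\infty$.
> 4. **Reject** if $\hat B(w)<B_f(w)$ for some $w\in[0,1]$. Otherwise **accept**.

Each partition describes an attack that guesses $D$ or $D'$ on each piece. The quantities $P^+$ and $Q^+$ bound the cost of a wrong guess, so $\hat B(w)$ is a certified bound on the Bayes risk. A complicated piece is inexpensive if it has little mass. The auditor can therefore use large boxes away from the optimal decision boundary and intricate sets close to it.

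**Theorem 1.** For every $f$ and $\alpha$, Algorithm 1 satisfies $\mathrm{Error}_I\le\alpha$.

The proof is in Appendix A.

### 3.1 Small Type II Error under Multivariate MLR

**Theorem 2.** Let $\mathcal P$ be $\mathcal P_{\rm LR}$ or $\mathcal P_{\rm TP}$, and set $\rho_n=C\varepsilon_n^{\kappa(\mathcal P)}\log n$ with $C$ large enough. For every $(P,Q)\in\mathcal P$, with probability at least $1-\alpha$,
$$B(w)\le\hat B(w)\le B(w)+\rho_n\qquad\text{for all }w\in[0,1].$$
Consequently, for every $f$, Algorithm 1 satisfies $\mathrm{Error}_{II}(\psi,\rho_n,\mathcal P)\le\alpha$.

The proof, in Appendix B, rests on two structural facts. The first is a Sperner-type inequality. Under (2), either distribution may concentrate on an antichain, but their overlap $\sqrt{pq}$ cannot. On a grid of $m$ quantiles per axis, the decision boundary carries overlap $O(1/m)$.

The second fact concerns total positivity. Apart from negligible mass, a union of $O(m^{d-1})$ orthants reproduces any level set of the log-likelihood ratio up to a change of $O(\log m/m)$ in the level. Mistakes near the boundary are then both rare and cheap, so the approximation error falls to about $m^{-2}$.

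### 3.2 Faster Rates Are Impossible unless the Claim Is Pure

One might hope that these rates are needed only for unusual claims. In fact they are needed for every claim outside Definition 1.

**Theorem 3.** Let $\mathcal P$ be $\mathcal P_{\rm LR}$ or $\mathcal P_{\rm TP}$, and let $f\not\equiv0$. There is $c=c(f,d,\alpha)>0$ such that, for all large $n$, $\gamma_n^*(f,\mathcal P)\ge cn^{-1/2}$. If $f$ is not pure, then also
$$\gamma_n^*(f,\mathcal P)\ge c\,n^{-\kappa(\mathcal P)}(\log n)^{-2}.$$
Both bounds hold even if the type I error is controlled only on $\mathcal P$.

The proof is in Appendix C.

### 3.3 The Parametric Rate for Pure Claims

A pure claim constrains only the extreme values of the likelihood ratio. Under Assumption 1, a violation can then be found by examining a single box.

> **Algorithm 2: Box auditor for a pure claim**
>
> 1. **Input:** level $\alpha$, parameters $\lambda_1,\lambda_2$, and the two samples.
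> 2. **Set** $t_n=2C_0/(\alpha\sqrt n)$, where $C_0=C_0(d)$ is the constant in (13).
> 3. **Reject** if some box $R$ satisfies
> $$\hat Q(R)^{2/3}>\lambda_1^{2/3}\big(\hat P(R)^{2/3}+2t_n\big)\quad\text{or}\quad\hat P(R)^{2/3}>\lambda_2^{2/3}\big(\hat Q(R)^{2/3}+2t_n\big),$$
> skipping a condition whose parameter is infinite. Otherwise **accept**.

**Theorem 4.** Let $f\not\equiv0$ be pure, and let $\lambda$ be its largest finite parameter. Algorithm 2 satisfies $\mathrm{Error}_I\le\alpha$, and $\mathrm{Error}_{II}(\psi,\gamma,\mathcal P_{\rm LR})\le\alpha$ for $\gamma=8\cdot3^{d+1}\lambda^{5/3}t_n$.

The proof is in Appendix D. The theorem does not verify pure DP exactly, which is impossible (Gilbert and McMillan, 2018). It separates $\epsilon$-DP from the failure of $(\epsilon,\delta)$-DP with $\delta\asymp n^{-1/2}$.

Together, Theorems 1–4 answer our question.

**Corollary 1.** Fix $d\ge2$, $\alpha\in(0,1/2)$, $f\not\equiv0$ and $\mathcal P\in\{\mathcal P_{\rm LR},\mathcal P_{\rm TP}\}$. If $f$ is pure, then $\gamma_n^*(f,\mathcal P)\asymp n^{-1/2}$. Otherwise,
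$$n^{-\kappa(\mathcal P)}(\log n)^{-2}\lesssim\gamma_n^*(f,\mathcal P)\lesssim n^{-\kappa(\mathcal P)}(\log n)^{3/2}.$$

## 4 Confidence Bands for Vector Outputs

When no claim is supplied, $\hat B$ can be converted into a band for $T$:
$$f^{upper}(x)=\sup_{0\le w<1}\frac{\hat B(w)-wx}{1-w},\qquad f^{lower}(x)=\sup_{0\le w<1}\frac{(\hat B(w)-\rho_n-wx)_+}{1-w}.$$

**Theorem 5.** For arbitrary $(P,Q)$, we have $T\le f^{upper}$ with probability at least $1-\alpha$. If $(P,Q)\in\mathcal P$, with $\mathcal P$ and $\rho_n$ as in Theorem 2, then with probability at least $1-\alpha$,
$$f^{lower}\le T\le f^{upper}\ \text{ on }[0,1],\qquad f^{upper}(x)-f^{lower}(x)\le\frac{6\rho_n}{x}\ \text{ on }(0,1].$$

The proof is in Appendix E. The lower band bounds the performance of every attack on the output vector, including attacks that the auditor never tried.

## 5 Conclusions and discussions

The multivariate likelihood ratio order makes vector-valued mechanisms auditable without analytic regularity. The exponent of the detection boundary depends on the claim only through whether it is pure.

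Three matters remain open. For claims that are not pure, our upper and lower bounds differ by logarithmic factors. Our constants grow rapidly with $d$, so the results concern fixed dimension. Finally, Algorithm 1 searches over exponentially many partitions, and we do not give a polynomial-time auditor attaining $n^{-2/(d+2)}$.

## Appendix A. Proof of Theorem 1

We use the following consequence of the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

**Lemma 1.** Suppose a class of sets has at most $S$ traces on any $2n$ points. Then, with probability at least $1-8Se^{-nt^2/4}$, every set $A$ in the class satisfies $|\sqrt{\hat P(A)}-\sqrt{P(A)}|\le t$.

There are at most $8^k$ binary trees with $k$ leaves and internal nodes labelled by union or intersection. Coordinate half-spaces have at most $6dn$ traces on $2n$ points. So the sets with $k(A)=k$ have at most $(48dn)^k$ traces.

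Apply Lemma 1 with $t^2=k\varepsilon_n$, for every $k$ and both samples. The total failure probability is at most $16\sum_{k\ge1}(0.048\alpha)^k<\alpha$. Call the complementary event $\mathcal E$.

Fix $w$ and put $r(A)=\min\{wP(A),(1-w)Q(A)\}$. On $\mathcal E$,
$$P(A)\le P^+(A)\le\big(\sqrt{P(A)}+2\sqrt{k(A)\varepsilon_n}\big)^2,$$
and likewise for $Q$. Every partition satisfies $\sum_jr(A_j)\ge B(w)$. Therefore, on $\mathcal E$, for every $w$ and every admissible partition,
$$B(w)\le\hat B(w)\le\sum_j\Big[r(A_j)+4\sqrt{k(A_j)\varepsilon_nr(A_j)}+4k(A_j)\varepsilon_n\Big].\tag{3}$$
If $T\ge f$, then (1) and (3) give $\hat B\ge B_f$, so the auditor accepts on $\mathcal E$. ∎

## Appendix B. Proof of Theorem 2

Both algorithms are invariant under reversal of axes, so from now on we assume $P\preceq Q$. On a grid, we also use $p,q$ for the marginals of initial coordinates and for the associated conditional probabilities. Inequality (2) applies to these marginals, because an axis may be left uncut.

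### B.1 A Sperner inequality for the overlap

A set of cells is an *$i$-antichain* if it contains no pair $x\le y$ with $x_i<y_i$.

**Lemma 2.** Let $P\preceq Q$. Suppose each interval on axis $i$ of a grid has marginal probability at most $\delta$ under both $P$ and $Q$. Then every $i$-antichain $\mathcal S$ satisfies
$$\sum_{x\in\mathcal S}\sqrt{p(x)q(x)}\le\pi^{d-1}\delta.$$

*Proof.* Take $i=1$. For $k\ge2$ and a prefix $z$ of length $k-1$, let $h_k(z,u)=\sqrt{p(u\mid z)q(u\mid z)}$, with value zero if $p(z)q(z)=0$. Then
$$\sqrt{p(x)q(x)}\le\delta\prod_{k=2}^dh_k(x_{<k},x_k).\tag{4}$$

*Step 1: a bound along decreasing paths.* We claim that
$$\sum_{l=1}^Lh_k(z_l,u_l)\le\pi\qquad\text{whenever }z_1\ge\dots\ge z_L\text{ and }u_1<\dots<u_L.\tag{5}$$
Discard the zero terms, and write $a_l(i)=p(u_i\mid z_l)$ and $b_l(i)=q(u_i\mid z_l)$. For $j\le l$ and $i<i'$, applying (2) to $(z_l,u_{i'})$ and $(z_j,u_i)$ gives
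$$a_l(i')\,b_j(i)\le a_l(i)\,b_j(i').$$
The choice $i=j$, $i'=l$ shows that $a_l(j)$ and $b_j(l)$ are positive for $j<l$. We can therefore choose positive $s_1,\dots,s_L$ with sum one such that, for each $i<L$,
$$\max_{l>i}\frac{a_l(i+1)}{a_l(i)}\le\frac{s_{i+1}}{s_i}\le\min_{j\le i}\frac{b_j(i+1)}{b_j(i)}.$$
It follows that $a_l(i)/s_i\ge a_l(l)/s_l$ for $i\le l$, and $b_l(i)/s_i\ge b_l(l)/s_l$ for $i\ge l$. Put $S_l=s_1+\dots+s_l$. Since conditional probabilities sum to at most one,
$$a_l(l)\le\frac{s_l}{S_l},\qquad b_l(l)\le\frac{s_l}{1-S_{l-1}}.$$
Hence
$$\sum_l\sqrt{a_l(l)b_l(l)}\le\sum_l\int_{S_{l-1}}^{S_l}\frac{dt}{\sqrt{t(1-t)}}=\pi.$$

*Step 2: a random chain.* Let $G_k(z,u)$ be the maximum of the sum in (5) over paths with $z_1\le z$ and $u_1\ge u$, including the empty path. Then $0\le G_k\le\pi$, and $G_k$ is nondecreasing in $z$. Prepending $(z,u)$ to a path shows that
$$G_k(z,u)\ge h_k(z,u)+G_k(z,u+1).$$
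Draw $V_2,\dots,V_d$ independently and uniformly from $(0,\pi)$. For each index $j$ on the first axis, define a cell $X^j$ by
$$X_1^j=j,\qquad X_k^j=\max\big(\{1\}\cup\{u:G_k(X^j_{<k},u)\ge V_k\}\big).$$
Then $X^1\le X^2\le\cdots$, and
$$\mathbb P(X^{x_1}=x)\ge\pi^{1-d}\prod_{k=2}^dh_k(x_{<k},x_k).$$
The chain meets $\mathcal S$ at most once, so these probabilities sum to at most one over $x\in\mathcal S$. Combining this with (4) proves the lemma. ∎

### B.2 Cells on the decision boundary

For $m$ a power of two, let $\mathcal G_m$ cut each axis into $m$ intervals of equal marginal probability under $(P+Q)/2$. These grids can be chosen nested, and they generate the Borel sets up to null sets.

Fix $w\in(0,1)$; at the endpoints $\hat B=B=0$. Define the measure
$$r_*(A)=\int_A\min\{w\,dP,(1-w)\,dQ\}.$$
Its total mass is $B(w)$, and $r_*\le r$. Call a cell *mixed* if $r_*<r$ on it. Equivalently, $\sigma=(1-w)Q-wP$ has nonzero positive and negative parts there. The parent of a mixed cell is mixed. Let $\partial_m$ be the set of mixed cells of $\mathcal G_m$, and let $\Omega_m$ be their union.

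**Lemma 3.** Under Assumption 1, $|\partial_m|\le dm^{d-1}$ and $\sum_{x\in\partial_m}r(x)\le C/m$. Under Assumption 2, also $P(\Omega_m)\le C/m$.

*Proof.* Suppose one mixed cell lies strictly below another in every coordinate. By martingale convergence, some finer grid has a subcell $x$ of the first with $\sigma(x)>0$ and a subcell $y$ of the second with $\sigma(y)<0$. Then $x\le y$ and $p(y)q(x)>p(x)q(y)$, contradicting (2).

So each $x\in\partial_m$ has a least index $i\in\{1,\dots,d\}$ such that no member of $\partial_m$ dominates $x+e_1+\dots+e_i$. The cells of index $i$ form an $i$-antichain. Indeed, suppose $x\le y$ both have index $i$ and $x_i<y_i$. Some member of $\partial_m$ dominates $y+e_1+\dots+e_{i-1}$, and hence dominates $x+e_1+\dots+e_i$, a contradiction.

An $i$-antichain has at most one cell on each line in direction $i$, which gives the count. Since $r\le\sqrt{pq}$, Lemma 2 with $\delta=2/m$ gives the second bound. Applying Lemma 2 to $(P,P)$ gives the third. ∎

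### B.3 Level sets under total positivity

We use the theorem of Bárány and Lehel (1987): every finite $\Sigma\subset\mathbb R^d$ is covered by at most $C$ boxes $[y\wedge z,y\vee z]$ with $y,z\in\Sigma$, where $C$ depends only on $d$.

**Lemma 4.** Let $\mathcal L$ be a finite sublattice of $\mathbb R^d$, $d\ge1$. Let $u,v:\mathcal L\to[0,1]$ be supermodular, and suppose $\ell=u-v$ is nondecreasing. For every $t\in\mathbb R$ and integer $m\ge1$ there is $Z\subseteq\mathcal L$ with $|Z|\le Cm^{d-1}$ such that:

- $\ell\ge t-1/m$ on $Z$;
- every $x\in\mathcal L$ with $\ell(x)\ge t$ dominates a point of $Z$.

*Proof.* We use induction on $d$. It suffices to handle the set $\Sigma$ of minimal elements of $\{\ell\ge t\}$. For $d=1$ it has at most one point.

For $d\ge2$, the covering theorem reduces the task to the points of $\Sigma$ in one box $[a,b]=[y\wedge z,y\vee z]$ with $y,z\in\Sigma$. The case $y=z$ is trivial. Otherwise $y$ and $z$ are incomparable, so the coordinates split into two nonempty blocks, of sizes $d_1,d_2$, with $y=(a_1,b_2)$ and $z=(b_1,a_2)$. For $x,x'\in\mathcal L\cap[a,b]$,
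$$(x_1,x_2')=(x\wedge z)\vee(x'\wedge y)\in\mathcal L.$$
Thus $\mathcal L\cap[a,b]$ is a product $\mathcal L_1\times\mathcal L_2$ of sublattices.

Put $\ell_2(x_2)=u(b_1,x_2)-v(a_1,x_2)$. For $x_2\le x_2'$ and every $x_1\in\mathcal L_1$, supermodularity gives
$$0\le\ell(x_1,x_2')-\ell(x_1,x_2)\le\ell_2(x_2')-\ell_2(x_2).\tag{6}$$
So $\ell_2$ satisfies the hypotheses on $\mathcal L_2$. Apply the induction hypothesis to it, with $3m$ in place of $m$, at every level in $\frac1{3m}\mathbb Z\cap[-1,1]$. This gives a set $Z_2$ of at most $Cm^{d_2}$ points such that each $x_2$ dominates some $\zeta_2\in Z_2$ with $\ell_2(x_2)-\ell_2(\zeta_2)\le\frac2{3m}$.

By (6), $\ell(x_1,x_2)\ge t$ then implies $\ell(x_1,\zeta_2)\ge t-\frac2{3m}$. For each $\zeta_2\in Z_2$, apply the induction hypothesis to $\ell(\cdot,\zeta_2)$ at level $t-\frac2{3m}$, again with $3m$. This gives at most $Cm^{d_1-1}$ points $\zeta_1$. The resulting pairs $(\zeta_1,\zeta_2)$ have both required properties, and there are at most $Cm^{d-1}$ of them. ∎

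### B.4 Completing the proof

Work on $\mathcal E$. Since $\hat B\le1$, we may assume $\varepsilon_n\le2^{-d-2}$. Take a power of two $m$ with $2\le m\le\varepsilon_n^{-1/d}$, and write $\Omega=\Omega_m$. For $l\le m$ we have $\varepsilon_nl^{d-1}\le\sqrt{\varepsilon_nl^{d-2}}$.

Partition $\Omega^c$ into the maximal unmixed cells of the grids $\mathcal G_l$, $l=1,2,4,\dots,m$. For $l\ge2$ these cells have mixed parents. By Lemma 3 and the superadditivity of $r$, there are at most $Cl^{d-1}$ of them in $\mathcal G_l$, and their $r$-values sum to at most $C/l$. The same bounds are trivial for $l=1$. By Cauchy–Schwarz, their total contribution to (3) is at most
$$r_*(\Omega^c)+C\sqrt{\varepsilon_nm^{d-2}}\,\log m.\tag{7}$$

*Under Assumption 1.* Partition $\Omega$ into its cells. By Lemma 3 they contribute at most $C/m+C\sqrt{\varepsilon_nm^{d-2}}$. Taking $m\asymp\varepsilon_n^{-1/d}$ gives $\hat B\le B+\rho_n$.

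*Under Assumption 2.* We split $\Omega$ into only two pieces. Work on the finer grid $\mathcal G_K$ with $K=m^2$, and put $\tau=K^{-d-1}$ and $\lambda=w/(1-w)$.

Total positivity implies that $p(x\wedge y)$ and $p(x\vee y)$ are each at least $p(x)p(y)$, and likewise for $q$. Also, the join or meet of a finite family in $\mathbb R^d$ is that of at most $d$ of its members. So the join $z^*$ of the cells with $p\ge\tau$ satisfies $p(z^*)\ge\tau^d$.

Let $W=\{x\le z^*:q(x)\ge\tau\}$. For $x\in W$, (2) gives $p(x)\ge p(z^*)q(x)\ge\tau^{d+1}$. Every element of the lattice $\mathcal L$ generated by $W$ is a join of at most $d$ meets of at most $d$ members of $W$. Hence, on $\mathcal L$,
$$p,q\ge\tau^{(d+1)d^2}=:e^{-\Lambda},\qquad\Lambda\le C\log m.$$

Apply Lemma 4 with $u=1+\Lambda^{-1}\log q$, $v=1+\Lambda^{-1}\log p$ and $t=\Lambda^{-1}\log\lambda$, taking $Z=\emptyset$ if $W$ is empty. Let $A$ be the union of the cells $x$ such that $x\not\le z^*$ or $x$ dominates a point of $Z$. Then $k(A)\le Cm^{d-1}$. Each cell $x$ falls under one of three cases.

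- If $x\not\le z^*$, then $wp(x)-r(x)\le\tau$.
- If $x$ dominates a point of $Z$, then $q(x)\ge\lambda e^{-\Lambda/m}p(x)$ by (2). So $wp(x)-r(x)\le p(x)\Lambda/m$.
- If $x$ lies outside $A$, then $q(x)<\tau$ or $q(x)<\lambda p(x)$. So $(1-w)q(x)-r(x)\le\tau$.

Sum over the cells in $\Omega$, and use Lemma 3 for both $K$ and $m$:
$$r(\Omega\cap A)+r(\Omega\setminus A)\le r_*(\Omega)+\frac CK+\tau K^d+\frac{\Lambda}{m}P(\Omega)\le r_*(\Omega)+\frac{C\log m}{m^2}.$$
Both pieces have $k\le Cm^{d-1}$ and $r\le C/m$. Together with (3) and (7), this gives
$$\hat B(w)-B(w)\le C\big(m^{-2}+\sqrt{\varepsilon_nm^{d-2}}\big)\log m.$$
Taking $m\asymp\varepsilon_n^{-1/(d+2)}$ gives $\hat B\le B+\rho_n$.

Finally, if $T\not\ge f_{\rho_n}$, then (1) provides a $w$ with $B(w)+\rho_n<B_f(w)$. The auditor therefore rejects on $\mathcal E$. ∎

## Appendix C. Proof of Theorem 3

Here constants may also depend on $f$ and $\alpha$, and $p,q$ denote Lebesgue densities. Put
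$$I_-=[-2,-1)^d,\qquad I_0=[-1,1)^d,\qquad I_+=[1,2)^d.$$
Points in different blocks are comparable.

### C.1 The parametric bound

Choose $x_0\in(0,1)$ with $y_0=f(x_0)>0$. Let
$$p=(1-x_0)\mathbf 1_{I_-}+x_0\mathbf 1_{I_+},\qquad q=y\mathbf 1_{I_-}+(1-y)\mathbf 1_{I_+}.$$
For $0<y\le y_0$ this pair is in $\mathcal P_{\rm TP}$, and $T$ is the polygon through $(0,1)$, $(x_0,y)$ and $(1,0)$.

For $y=y_0$, convexity gives $T\ge f$. For $y=y_0-c/\sqrt n$, we have $T\not\ge f_{c'/\sqrt n}$ for some $c'>0$, because $f$ is Lipschitz on $[x_0,\infty)$. The two sampling laws have Kullback–Leibler divergence $O(c^2)$. For small $c$, Pinsker's inequality rules out both errors being at most $\alpha$.

### C.2 Claims that are not pure

*Step 1: a tangent point.* A convex function has a second-order Taylor expansion almost everywhere, and on $(0,1)$ it is the supremum of its tangents at those points. If all these tangents passed through $(0,1)$ or $(1,0)$, then $f$ would be pure.

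So there is such a point $x_0\in(0,1)$ whose tangent passes strictly below both. Put $y_0=f(x_0)$ and $\lambda=-f'(x_0)$. Then $\lambda>0$, which forces $y_0>0$, and
$$\frac{y_0}{1-x_0}<\lambda<\frac{1-y_0}{x_0},\qquad f(x)\le y_0-\lambda(x-x_0)+C(x-x_0)^2\ \text{ on }[0,1].\tag{8}$$

*Step 2: a family of pairs.* Let $N=\lceil\log n\rceil$ and $\eta=c_1/N$. The constant $c_0$ below is small, and $c_1$ is chosen small last of all. Write $h=1/m$, and set:

- for $\mathcal P_{\rm LR}$: $m=\lceil n^{1/d}\rceil$, $a=c_0$ and $s(y)=\operatorname{sign}\sum_i\lfloor y_i\rfloor$, with $\operatorname{sign}0=0$;
- for $\mathcal P_{\rm TP}$: $m=\lceil n^{1/(d+2)}\rceil$, $a=c_0h$ and $s(y)=\sum_i\lfloor y_i\rfloor$.

In both cases $na^2h^d\le1$, $a\ge c_0h$ and $ah\asymp n^{-\kappa(\mathcal P)}$.

Consider the cubes $k+[0,1)^d$ with $k\in(2\mathbb Z)^d$, $\sum_ik_i=0$ and $\|k\|_\infty\le m/2$. Form $J\asymp m^{d-1}$ disjoint pairs $(R_j,R_j')$ from them. Fix a smooth probability density $\omega$ supported in $[-\frac14,\frac14]^d$. For $\xi\in[-1,1]^J$, define
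$$\Theta_\xi=\omega*\Big(s+\sum_j\xi_j(\mathbf 1_{R_j}-\mathbf 1_{R_j'})\Big),\qquad\theta_\xi(x)=a\,\Theta_\xi(mx).$$
The step function in parentheses is nondecreasing, so $\theta_\xi$ is too. The smoothed cubes have disjoint supports. Write $S(x)=\sum_ix_i$. On $I_0$ we have $|\theta_\xi|\le Cc_0$, and
$$|S|\ge4dh\quad\Longrightarrow\quad\operatorname{sign}\theta_\xi=\operatorname{sign}S\ \text{ and }\ |\theta_\xi|\ge c|S|.\tag{9}$$

Let $g$ be the density on $I_0$ proportional to $\exp\{M(S^2+\sqrt{h^2+S^2})\}$, for a large constant $M$. Then $g\asymp1$ on $I_0$, and
$$\partial_i\partial_j\log g=M\big(2+h^2(h^2+S^2)^{-3/2}\big)>0.$$
In the totally positive case, $\omega*s$ is a sum of univariate functions. There we have $|\partial_i\theta_\xi|\le C$ and, for $i\ne j$,
$$|\partial_i\partial_j\theta_\xi|\le Ch^{-1}\mathbf 1\{|S|\le4dh\}.$$
So in that case $g(1+\theta_\xi)$ is also log-supermodular once $M$ is large.

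Now set
$$p=p_-\mathbf 1_{I_-}+\eta g+p_+\mathbf 1_{I_+},\qquad q_\xi=q_-\mathbf 1_{I_-}+\lambda\eta g(1+\theta_\xi)+q_+\mathbf 1_{I_+},$$
with $p_+=x_0-\eta/2$ and $p_-=1-x_0-\eta/2$. The set $A_0=I_+\cup(I_0\cap\{S>0\})$ has $P(A_0)=x_0$.

Step 3 fixes $q_+=1-y_0+O(\eta)$. Normalization then fixes $q_-=y_0+O(\eta)$. This value does not depend on $\xi$, because $g$ depends only on $S$ and the paired perturbations cancel.

By (8), for small $c_0$ and large $n$,
$$\frac{q_-}{p_-}<\lambda(1+\theta_\xi)<\frac{q_+}{p_+}\quad\text{on }I_0.$$
The likelihood ratio is thus nondecreasing on the support, and every pair lies in the required class by Remark 1.

*Step 3: two priors.* Let $H(\xi)=\int(q_\xi-\lambda p)_+$ and $\beta=\omega*\mathbf 1_{[0,1)^d}$. Translating each cube to the origin gives
$$H(\xi)=q_+-\lambda p_++H_*+\lambda\eta ah^d\sum_jG(\xi_j),$$
where $H_*=O(\eta)$ does not depend on $\xi$, and
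$$G(t)=\int_{[-1/4,\,5/4]^d}\big[(\Theta_0+t\beta)_++(\Theta_0-t\beta)_+\big](y)\,g(hy)\,dy.$$
On $[-1,1]$ the function $G$ is even, bounded by $C$, and $C$-Lipschitz. The bracket is smallest at $t=0$, and it equals $|t|$ on $(\frac14,\frac34)^d$. Hence $G(t)-G(0)\ge c|t|$.

Suppose a polynomial $F$ of degree at most $N$ approximates $G$ within $E$ on $[-1,1]$. For $0<t\le\frac14$, the polynomial $F_t(x)=(F(x+t)-F(x))/t$ is bounded by $C+2E/t$ on $[-\frac12,\frac12]$. Bernstein's derivative inequality gives
$$2c-4E/t\le F_t(0)-F_t(-t)\le CN(t+E).$$
Taking $t$ to be a small multiple of $1/N$ shows that $E\ge c'/N$.

By Hahn–Banach duality, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ whose first $N$ moments agree and for which $\int G\,d\mu_1-\int G\,d\mu_0\ge2c'/N$. Under prior $b\in\{0,1\}$, draw the $\xi_j$ independently from $\mu_b$. Define $\Gamma$ by $4\Gamma=\mathbb E_1H-\mathbb E_0H$. Then
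$$c\eta ah/N\le\Gamma\le C\eta.$$
In particular, $\Gamma\gtrsim n^{-\kappa(\mathcal P)}(\log n)^{-2}$.

Put $H_f=1-y_0-\lambda x_0$, and choose $q_+$ so that $\mathbb E_0H=H_f-2\Gamma$. Under either prior, the standard deviation of $H$ is $O(\eta ah^d\sqrt J)=o(\Gamma)$. So with probability $1-o(1)$,
$$H\le H_f-\Gamma\ \text{ under prior }0,\qquad H\ge H_f+\Gamma\ \text{ under prior }1.$$

*Step 4: checking the hypotheses.* At $w=\lambda/(1+\lambda)$ we have $B_f(w)-B(w)=(H-H_f)/(1+\lambda)$. By (1), $H\ge H_f+\Gamma$ implies $T\not\ge f_\gamma$ for every $\gamma<\Gamma/(1+\lambda)$.

Now suppose $H\le H_f-\Gamma$. We must show that $T\ge f$ on all of $[0,1]$. For $x\in[p_+,1-p_-]$, the Neyman–Pearson test $\phi$ of size $x$ equals one on $I_+$ and zero on $I_-$. It satisfies
$$T(x)+\lambda x=1-H+e,\qquad e=\int\big|\phi-\mathbf 1\{q_\xi>\lambda p\}\big|\,|q_\xi-\lambda p|.$$
For $t\ge4dh$, split $I_0$ according to whether $|S|\le t$. By (9),
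$$|x-x_0|\le\int|\phi-\mathbf 1_{A_0}|\,p\le C\eta t+Ce/t.$$
The choice $t=4dh+\sqrt{e/\eta}$ gives $(x-x_0)^2\le C\eta^2h^2+C\eta e$. By (8),
$$T(x)-f(x)\ge\Gamma-C\eta^2h^2+(1-C\eta)e.$$
This is nonnegative for small $c_1$, because $\Gamma\ge c\eta h^2/N$ and $\eta=c_1/N$.

On each of $[0,p_+]$ and $[1-p_-,1]$, the function $T$ is affine and is at least $f$ at the endpoints. Convexity of $f$ gives $T\ge f$ there too.

*Step 5: indistinguishability.* The distribution $P$ is the same under both priors. Replace the second sample by a Poisson process of intensity $2nq_\xi$. With probability $1-o(1)$ it has at least $n$ points, and so supplies the original sample.

Under either prior, the restrictions of the process to the $J$ perturbed regions are independent, and the remainder does not depend on $\xi$. In region $j$, let $L_t$ be the likelihood ratio of $\xi_j=t$ to $\xi_j=0$. Taking expectations at $\xi_j=0$, we have $\mathbb E[L_tL_{t'}]=e^{\nu tt'}$ with $\nu\le Cn\eta a^2h^d\le1$. Therefore
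$$\mathbb E\Big(\int L_t\,d(\mu_1-\mu_0)\Big)^2=\sum_{k>N}\frac{\nu^k}{k!}\Big(\int t^k\,d(\mu_1-\mu_0)\Big)^2\le4\sum_{k>N}\frac1{k!}.$$
The right side is smaller than every negative power of $n$, and its square root bounds the total variation distance in region $j$. Since $J=O(n)$, the two mixtures have total variation distance $o(1)$.

Thus, for $\gamma<\Gamma/(1+\lambda)$, the two errors of any auditor sum to at least $1-o(1)$. ∎

The regions $\{q_\xi>\lambda p\}$ shatter the centers of the $J$ cubes $hR_j$. This confirms that the Neyman–Pearson regions of $\mathcal P_{\rm TP}$ have infinite VC dimension.

## Appendix D. Proof of Theorem 4

An *upper orthant* is a product of upper half-lines and whole lines.

**Lemma 5.** Let $P\preceq Q$, $\lambda\ge1$ and $\Delta>0$. Suppose that $Q(O)^{2/3}\le(\lambda P(O))^{2/3}+\Delta$ for every upper orthant $O$. Then
$$\int(dQ-\lambda\,dP)_+\le2\cdot3^{d+1}\lambda\Delta.$$

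*Proof.* By martingale convergence, it suffices to work on a grid. For a prefix $x$ of any length $k\le d$, write $\bar p(x)=\sum_{y\ge x}p(y)$, and define $\bar q(x)$ likewise.

*Step 1: orthants are rarely small.* We claim that
$$\sum_{x:\,p(x)>0}p(x)\,\bar q(x)^{-2/3}\le3^k,\tag{10}$$
where the sum runs over prefixes of length $k$. Let $V_i(x)=\sum_{u\ge x_i}p(u\mid x_{<i})$. Merge the intervals on axis $i$ into $\{u<x_i\}$ and $\{u\ge x_i\}$. Then (2) shows that
$$\sum_{u\ge x_i}q(u\mid y)\ge V_i(x)\qquad\text{for every }y\ge x_{<i}\text{ with }q(y)>0.$$
Hence $\bar q(x)\ge\prod_{i\le k}V_i(x)$. Under $P$, given the earlier coordinates, $V_i$ is stochastically at least uniform on $[0,1]$. The conditional mean of $V_i^{-2/3}$ is thus at most $3$, which proves (10).

*Step 2: moderate likelihood ratios.* For $s\ge0$ we have $1-s\le\frac32(1-s^{2/3})$. So the hypothesis gives, whenever $\bar q(x)>0$,
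$$1-\lambda\frac{\bar p(x)}{\bar q(x)}\le\frac32\Delta\,\bar q(x)^{-2/3}.\tag{11}$$
Summing (2) over $y\ge x$ gives $q(x)\bar p(x)\le p(x)\bar q(x)$. Hence, when $q(x)>0$,
$$q(x)-\lambda p(x)\le\frac32\Delta\,q(x)\,\bar q(x)^{-2/3}.\tag{12}$$
Let $E_k$ be the set of prefixes of length $k$ with $q>2\lambda p$. By (10) and (12), the cells outside $E_d$ contribute at most $3^{d+1}\lambda\Delta$ to $\sum(q-\lambda p)_+$. It remains to bound $Q(E_d)$ by the same quantity.

*Step 3: large likelihood ratios.* Put $t=(3\Delta)^{3/2}$. By (12), $\bar q\le t$ on every $E_k$. By (11), $\bar q>t$ implies $\bar q\le2\lambda\bar p$.

Fix a prefix $z\notin E_{k-1}$ of length $k-1$ that has an extension in $E_k$, and let $(z,u)$ be the lowest such extension. Set $g(y)=\sum_{v\ge u}q(y,v)$. The extensions of $z$ in $E_k$ have total $Q$-mass at most
$$g(z)\le q(z)\le2\lambda p(z).$$

Merge axis $k$ into $\{v<u\}$ and $\{v\ge u\}$, labelled $0$ and $1$. For $y\ge z$ and $j\in\{0,1\}$, (2) gives $p(y,j)\,g(z)\le p(z,j)\,g(y)$. Summing over $j$ and $y\ge z$ yields
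$$g(z)\,\bar p(z)\le p(z)\,\bar q(z,u)\le t\,p(z).$$
If $\bar q(z)>t$, this gives $g(z)\le2\lambda p(z)\,t/\bar q(z)$. So in all cases
$$g(z)\le2\lambda p(z)\min\{1,t/\bar q(z)\}\le6\lambda\Delta\,p(z)\,\bar q(z)^{-2/3}.$$
By (10), $Q(E_k)\le Q(E_{k-1})+2\cdot3^k\lambda\Delta$. Since $E_0$ is empty, $Q(E_d)\le3^{d+1}\lambda\Delta$. ∎

We now control the empirical statistics. Boxes form a VC class, so the local maximal inequality (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1) gives, for any $P$ and $1/n\le s\le1$,
$$\mathbb E\sup_{R:\,P(R)\le s}|\hat P(R)-P(R)|\le C\log(e/s)\sqrt{s/n}.$$
For boxes with $s/2<P(R)\le s$, use $|a^{2/3}-b^{2/3}|\le|a-b|/b^{1/3}$ and sum over dyadic $s\ge1/n$. The series $\sum_s s^{1/6}\log(e/s)$ converges. For boxes with $P(R)\le2/n$, use $|a^{2/3}-b^{2/3}|\le|a-b|^{2/3}$ and Jensen's inequality. We obtain
$$\mathbb E\sup_R\big|\hat P(R)^{2/3}-P(R)^{2/3}\big|\le\frac{C_0}{\sqrt n}.\tag{13}$$
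By Markov's inequality, with probability at least $1-\alpha$ this supremum and its analogue for $Q$ are both at most $t_n$. Work on that event.

If the claim is true, then
$$\hat Q(R)^{2/3}\le\lambda_1^{2/3}\big(\hat P(R)^{2/3}+t_n\big)+t_n$$
for every box, and symmetrically. So the auditor accepts.

Conversely, if the auditor accepts and $\lambda_1<\infty$, the hypothesis of Lemma 5 holds for $\lambda_1$ with $\Delta=4\lambda_1^{2/3}t_n$. Reversing all axes turns $P\preceq Q$ into $Q\preceq P$, so the lemma also applies to $\lambda_2$. Thus every test $\phi$ satisfies
$$\mathbb E_Q\phi\le\lambda_1\mathbb E_P\phi+\gamma,\qquad\mathbb E_P[1-\phi]\le\lambda_2\mathbb E_Q[1-\phi]+\gamma,$$
omitting an inequality whose parameter is infinite. Hence $T\ge(f-\gamma)_+\ge f_\gamma$. ∎

## Appendix E. Proof of Theorem 5

Convex duality gives, for $x\ge0$,
$$T(x)=\sup_{0\le w<1}\frac{B(w)-wx}{1-w}.$$
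On $\mathcal E$ we have $B\le\hat B$ for arbitrary $(P,Q)$, so $T\le f^{upper}$.

For $(P,Q)\in\mathcal P$ we also have $\hat B\le B+\rho_n$, so $f^{lower}\le T$. For $x\ge2\rho_n$, the same two inequalities give
$$f^{upper}(x)\le T(x-\rho_n)+\rho_n,\qquad f^{lower}(x)\ge T(x+\rho_n)-\rho_n.$$
By convexity, $T$ is $(1/y)$-Lipschitz on $[y,\infty)$. The width is therefore at most
$$2\rho_n+\frac{2\rho_n}{x-\rho_n}\le\frac{6\rho_n}{x}.$$
For $0<x<2\rho_n$ the bound is immediate, because $\hat B(w)\le1-w$ keeps both bands in $[0,1]$. ∎
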